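# Conditional Independence Constraints from *u*-separation in Discrete Causal Models with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal systems with feedback are often modeled by structural equations that have a unique solution for each value of the noise. Pearl and Dechter claimed in 1996 that $d$-separation is valid for all discrete models of this kind, and Neal gave a counterexample in 2000. We determine which conditional independences do follow from uniqueness. They are exactly those given by a linear-time graphical criterion that we call $u$-separation. Every directed graph has a strictly positive model with no other independences. Unlike in the acyclic case, no fixed cardinality suffices for completeness: the number of values required grows linearly with the size of the graph. We also give polynomial-time tests for Markov equivalence and for the validity of $d$-separation on a given graph.

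## 1 Introduction

A system whose components influence one another can be described by a directed graph with cycles, together with one structural equation per vertex. The equations define a distribution when they have exactly one solution for each value of the noise. This requirement is part of Pearl's definition of a causal model [14, Def. 7.1.1]. To test such a model, or to learn its graph from data, one needs to know which conditional independences the graph implies.

For acyclic graphs the answer is $d$-separation. Pearl and Dechter [15] claimed that the same criterion applies to all uniquely solvable discrete models, and Neal [13] showed that it does not. Later work obtained separation theorems by strengthening the uniqueness assumption [1, 6] or by dropping it [4]. To our knowledge, the question has remained open for the original class of models. We settle it here.

Our criterion rests on the observation that cycles joined by directed paths can act as a single mechanism. An upstream cycle may admit several solutions, of which a downstream cycle rejects all but one. Information then travels against the arrows. We show that this can occur throughout any connected group of cycles, and that it is the only way in which $d$-separation can fail.

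The effect does not depend on zero probabilities, since the criterion is complete even among strictly positive distributions. It does depend on the capacity of the upstream cycles. Their entropy bounds the size of any violation of $d$-separation, and their cardinality can force additional exact independences.

Section 2 fixes notation. Section 3 gives the criterion and its main properties, and Section 4 applies them to Markov equivalence and causal discovery. Sections 5 and 6 cover earlier work and remaining questions. Proofs are collected in the appendices.

## 2 Preliminaries

### 2.1 Causal Models with Feedback

Let $\mathcal G=(V,E)$ be a finite directed graph without self-loops. We write $pa(v)$ for the parents of $v$, and call $\{v\}\cup pa(v)$ the *family* of $v$. Every vertex counts as its own ancestor and descendant. The ancestors of a set $S$ are denoted $an(S)$, and $S$ is *ancestral* if $an(S)=S$. A vertex is *cyclic* if it lies on a directed cycle.

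**Definition 1 (Uniquely solvable model).** A *model* on $\mathcal G$ gives each vertex $v$ a finite state space, a noise variable $\epsilon_v$ and an equation
$$X_v=f_v(X_{pa(v)},\epsilon_v).$$
The noise variables are mutually independent. The model is *uniquely solvable* if the equations have exactly one joint solution for each value of the noise.

There are only finitely many possible maps $f_v(\cdot,\epsilon_v)$. We may therefore assume that each $\epsilon_v$ has finitely many values, all of positive probability. We write
$$p_v(x_v\mid x_{pa(v)})=\Pr[f_v(x_{pa(v)},\epsilon_v)=x_v].$$

Suppose that $W$ is ancestral and that the equations of $W$ alone always have exactly one solution. Then $X_W=x_W$ if and only if $x_W$ satisfies each of these equations. Independence of the noise gives
$$P(x_W)=\prod_{v\in W}p_v(x_v\mid x_{pa(v)}).\tag{1}$$

### 2.2 Separation

For ancestral $W$, the *moral graph* $\mathcal M(W)$ is the undirected graph on $W$ that joins two vertices when both lie in the family of some $v\in W$. Throughout, $A$, $B$ and $C$ are disjoint vertex sets. We use the moralization form of $d$-separation [11, 17].

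**Definition 2 ($d$-separation).** We write $(A\perp_d B\mid C)$ if every path from $A$ to $B$ in $\mathcal M(an(A\cup B\cup C))$ meets $C$.

We need two standard facts about a distribution on the vertices of an undirected graph [10, Prop. 3.8 and Thm. 3.7].

* **(F1)** If it is a product of nonnegative functions on cliques, then $X_A\perp X_B\mid X_C$ whenever $C$ separates $A$ from $B$.
* **(F2)** The same conclusion holds if it is strictly positive and every nonadjacent pair is independent given all other vertices.

Uniqueness for the whole system does not give uniqueness for an ancestral subsystem, so Equation (1) can fail. The following is a shortened form of Neal's example.

*Example 1.* Take the edges $1\rightleftarrows2$, $\;3\rightleftarrows4$, $\;2\to3$ and $5\to3$. Let all variables be binary, let $X_5$ be a fair bit, and set
$$X_1=X_2,\qquad X_2=X_1,\qquad X_3=(X_2\oplus X_5)(1\oplus X_4),\qquad X_4=X_3.$$
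The last two equations are inconsistent unless $X_2=X_5$. The unique solution is $X_1=X_2=X_5$ and $X_3=X_4=0$. Thus $X_2=X_5$, although $(2\perp_d5\mid\emptyset)$.

## 3 The *u*-separation Criterion

In Example 1, the first cycle guesses a value and the second checks it. The second cycle cannot be discarded when computing the distribution of the first. We therefore group such cycles together before taking ancestors.

**Definition 3 (Blocks and closure).** Let $F$ be the set of vertices that have both a cyclic ancestor and a cyclic descendant. A *block* is a connected component of the subgraph induced on $F$, ignoring edge directions. A set is *closed* if it is ancestral and contains every block that it meets. The smallest closed superset of $S$ is denoted $cl(S)$.

**Definition 4 ($u$-separation).** We write $(A\perp_u B\mid C)$ if every path from $A$ to $B$ in $\mathcal M(cl(A\cup B\cup C))$ meets $C$.

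The criterion can be checked in time $O(|V|+|E|)$. The strongly connected components give the cyclic vertices, and graph searches give the blocks and the closure. A last search, in the incidence graph of vertices and families, decides separation.

### 3.1 Independence Constraints from *u*-separation

**Theorem 5.** (Proof in Appendix A.)
*The relation $X_A\perp X_B\mid X_C$ holds in every uniquely solvable model on $\mathcal G$ if and only if $(A\perp_uB\mid C)$. When $u$-separation fails, the independence fails in a model with at most $2|V|+6$ values per variable.*

Soundness holds because nothing outside a closed set can choose among its solutions. For completeness, we show that a block can guess a value, share it among all its vertices, and let each vertex veto the guess. An event visible anywhere in the block can then be reported everywhere in it.

In Example 1 the only block is $\{1,2,3,4\}$, so $cl(\{2,5\})=V$. Vertices $2$ and $5$ share a child and are not $u$-separated. By contrast, $(1\perp_u\{3,4,5\}\mid2)$, so this independence holds in every uniquely solvable model on that graph. Vertices outside $A\cup B\cup C$ need not be observed, so the theorem also covers finite hidden variables.

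Both Example 1 and our proof of Theorem 5 force some variables to be equal. One might hope to restore $d$-separation by excluding such degeneracy. The next result shows that positivity yields no additional independence on any graph.

**Theorem 6.** (Proof in Appendix B.)
*Every directed graph has a uniquely solvable model with a strictly positive distribution in which, for all $A,B,C$,*
$$X_A\perp X_B\mid X_C\iff(A\perp_uB\mid C).$$

### 3.2 Relating *u*-separation to *d*-separation

Since $an(S)\subseteq cl(S)$, every $u$-separation is a $d$-separation. The two criteria coincide if every block is strongly connected, and in particular on acyclic graphs.

A $d$-separation that is not a $u$-separation still gives an inequality constraint. The excess dependence comes from the choice among upstream solutions, and is limited by the information needed to specify that choice. We write $H$ for entropy and $I$ for mutual information.

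**Proposition 7.** (Proof in Appendix A.)
*Suppose $(A\perp_dB\mid C)$. Let $W=an(A\cup B\cup C)$, and let $D\subseteq W$ meet every directed cycle in $W$. Then*
$$I(X_A:X_B\mid X_C)\le\sum_{v\in D}H(X_v).$$
*This holds for any random vector $X$ that satisfies the equations almost surely, whether or not the solution is unique.*

Example 1 attains equality with $A=D=\{2\}$, $B=\{5\}$ and $C=\emptyset$.

### 3.3 Constraints Involving Cardinalities

On acyclic graphs, $d$-separation is complete already for binary variables [12]. With feedback, the linear growth in Theorem 5 cannot be avoided.

**Proposition 8.** (Proof in Appendix A.)
*For every $k\ge1$ there is a graph on $9k+3$ vertices, with vertices $a,b,c$, such that $a$ and $b$ are not $u$-separated by $c$, but $X_a\perp X_b\mid X_c$ in every uniquely solvable model in which $X_c$ takes at most $k$ values.*

## 4 Applications

### 4.1 Markov Equivalence

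A graph can have exponentially many separation relations. We show that polynomially many generate the rest.

Call the blocks and the single vertices outside $F$ the *parts* of $\mathcal G$. Contracting each part gives an acyclic graph (Lemma 11). Let $K_1,K_2,\dots$ be a topological order of the parts, and let $pa(K)$ be the set of parents of $K$ that lie outside $K$. The *$u$-basis* consists of the following statements.

1. Each $K_j$ is independent of $(K_1\cup\dots\cup K_{j-1})\setminus pa(K_j)$ given $pa(K_j)$.
2. For each part $K$, any two nonadjacent vertices $a,b$ of $\mathcal M(cl(K))$ are independent given $cl(K)\setminus\{a,b\}$.

The *$d$-basis* is defined in the same way, with strongly connected components as the parts and $an$ in place of $cl$. Each basis has $O(|V|^3)$ statements.

**Proposition 9.** (Proof in Appendix A.)
*A strictly positive distribution satisfies all independences given by $u$-separation in $\mathcal G$ if and only if it satisfies the $u$-basis. The same holds for $d$-separation and the $d$-basis.*

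**Corollary 9.1.** *Each of the following can be decided with $O(|V|^3)$ tests of $u$-separation:*

*(a) whether two graphs on $V$ imply the same conditional independences for uniquely solvable models;*

*(b) whether $d$-separation is valid for all uniquely solvable models on a given graph.*

To see this, apply Proposition 9 for $\mathcal G$ to the distribution that Theorem 6 provides for a graph $\mathcal G'$. All $u$-separations of $\mathcal G$ hold in $\mathcal G'$ exactly when the statements of its $u$-basis are $u$-separations in $\mathcal G'$. Testing both directions gives (a). For (b), take $\mathcal G'=\mathcal G$ and use the $d$-basis. This identifies the graphs on which the claim of Pearl and Dechter is true.

### 4.2 Causal Discovery

Constraint-based discovery uses two basic inferences [2]. A variable that destroys an independence when conditioned on is not an ancestor of the variables involved. A member of a minimal separating set is an ancestor of one of the separated variables. Here they take the following form.

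**Proposition 10.** *Suppose $(a\perp_ub\mid C)$.*

*(a) If $z\notin\{a,b\}\cup C$ and $C\cup\{z\}$ does not $u$-separate $a$ from $b$, then $z\notin cl(\{a,b\}\cup C)$.*

*(b) If no proper subset of $C$ $u$-separates $a$ from $b$, then $C\subseteq cl(\{a,b\})$.*

For (a), adding a vertex of the closure to $C$ leaves the moral graph unchanged and preserves separation. For (b), $\mathcal M(cl(\{a,b\}))$ is a subgraph of $\mathcal M(cl(\{a,b\}\cup C))$, so $C\cap cl(\{a,b\})$ is already a separating set.

For distributions whose independences are exactly the $u$-separations, the first inference therefore remains valid. The second does not. Replace $5\to3$ in Example 1 by $5\to6\to3$. Then $\{6\}$ is a minimal set separating $2$ from $5$, but $6$ is an ancestor of neither.

## 5 Related Work

Our results are closest to those of Pearl and Dechter [15] and Neal [13]. The use of factorization and moralization for discrete feedback models comes from the former. The mechanism by which one cycle rejects solutions of another comes from the latter. Spirtes [17] and Koster [9] proved that $d$-separation is valid for linear Gaussian feedback models, and Richardson [16] gave a polynomial-time equivalence test for that criterion.

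Forré and Mooij [6] and Bongers et al. [1] show that $d$-separation is valid for discrete models when every ancestral subsystem is uniquely solvable. Their $\sigma$-separation theorem assumes unique solvability of each strongly connected component. Both assumptions exclude Example 1.

Ferradini, Gitton and Vilasini [4] assign distributions to finite models that need not be uniquely solvable, and prove that $p$-separation is sound and complete for that larger class. It is not complete for uniquely solvable models. In the graph $a\to x\rightleftarrows y\leftarrow b$, their models can make $a$ and $b$ dependent, whereas $(a\perp_ub\mid\emptyset)$.

Combining counterexamples by a product, as we do for Theorem 6, follows Geiger and Pearl [7]. Proposition 7 compares a distribution with one in which some vertices are cut from their inputs, and bounds the difference by their entropy. Finkelstein et al. [5] use such a comparison to prove entropic inequalities for acyclic graphs with hidden variables, building on Evans [3]. Related comparisons for interventional distributions appear in [8].

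## 6 Conclusion

We have shown that $u$-separation gives exactly the conditional independences implied by a directed graph for uniquely solvable discrete models, with or without positivity. The criterion can be evaluated in linear time and leads to a polynomial-time test of Markov equivalence.

Two questions remain. One is to find a complete criterion when the cardinalities are prescribed, which by Proposition 8 must depend on those cardinalities. The other is to construct an efficient algorithm that recovers the equivalence class of a graph from independence tests.

## Appendix A: Proofs

Let $T$ be the set of vertices with no cyclic ancestor. It is ancestral and contains no cycle.

**Lemma 11.** *(i) A directed walk that starts and ends in $F$ stays in one block. (ii) Every ancestor of a block $K$ lies in $K\cup T$. (iii) Contracting each part gives an acyclic graph.*

*Proof.* Every vertex on the walk in (i) has a cyclic ancestor and a cyclic descendant. The walk therefore stays in $F$, and hence in one block. An ancestor of $K$ has a cyclic descendant, so it lies in $T$ or in $F$. In the latter case it lies in $K$ by (i). For (iii), a cycle of the contracted graph must visit a block, since all cyclic vertices lie in $F$. Its segment from that block to the next visit to a block contradicts (i). ∎

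The closed sets are thus the unions of parts that are ancestral in the contracted graph. In particular, $cl(S)=\bigcup_{v\in S}cl(\{v\})$.

**Proof of Theorem 5: soundness**

Let $W$ be closed. Fix the noise, and let $x$ be the solution of the whole system. Then $x_W$ solves the equations of $W$. We show that any solution $y$ of those equations equals $x_W$.

Let $W'$ be the union of $T$ and all blocks disjoint from $W$. It is ancestral by Lemma 11(ii). The intersection $W\cap W'=W\cap T$ is ancestral and acyclic, so $x$ and $y$ agree on it. We may therefore combine $y$ on $W$ with $x$ on $W'$. The result satisfies all equations of $W\cup W'$, because both sets are ancestral.

The set $W\cup W'$ contains every cyclic vertex. The remaining variables can thus be computed one at a time, giving a solution of the whole system that extends $y$. Uniqueness implies $y=x_W$.

Hence Equation (1) holds for every closed $W$. Taking $W=cl(A\cup B\cup C)$ and applying (F1) proves soundness. ∎

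For the converse, we first construct the mechanism used inside a block.

**Lemma 12.** *Let $K$ be a block and $\Gamma$ a finite set. Suppose each $v\in K$ receives a subset $\Gamma_v\subseteq\Gamma$ as an input. There are equations on $K$, with $|\Gamma|+2$ values per variable, whose solutions are exactly the constant assignments with value in $\bigcap_v\Gamma_v$. The equation of $v$ reads only $\Gamma_v$ and the parents of $v$ in $K$.*

*Proof.* Add two error symbols $*_0,*_1$ to $\Gamma$. In each strongly connected component of $K$ with more than one vertex, choose a simple directed cycle and mark one of its vertices. By Lemma 11(i), every vertex of $K$ has a parent in $K$. It also has directed paths within $K$ to all vertices of some chosen cycle.

If all parents of $v$ in $K$ hold the same value $g\in\Gamma_v$, then $v$ outputs $g$. Otherwise it outputs an error symbol, selected as follows. If $v$ is on a chosen cycle and its predecessor there holds $*_j$, it outputs $*_{1-j}$ when marked and $*_j$ when unmarked. In all other cases it outputs $*_0$.

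In a solution, an error at one vertex forces errors at all its descendants in $K$, and so around a chosen cycle. This is impossible, since the subscript is flipped exactly once around that cycle. A solution therefore has no errors. The two ends of each edge of $K$ then agree, so all vertices hold one value, which belongs to every $\Gamma_v$. Conversely, each such constant assignment is a solution. ∎

**Proof of Theorem 5: completeness**

Put $S=A\cup B\cup C$. Let $w_0,\dots,w_\ell$ be a simple path in $\mathcal M(cl(S))$ that avoids $C$, with $w_0\in A$ and $w_\ell\in B$. For $1\le i\le\ell$, choose $t_i\in cl(S)$ whose family contains $w_{i-1}$ and $w_i$.

Each variable has two coordinates. The first coordinate of $w_i$ is a fair bit $\xi_i$, supplied by its own noise. All other first coordinates are $0$. Vertex $t_i$ can read $\xi_{i-1}$ and $\xi_i$, from its parents or from its own noise. Say that *test $i$ fails* if these bits differ.

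The second coordinate is a *flag*. A vertex $v$ has an *alarm* if a test with $t_i=v$ fails, or if a parent outside its part has a nonzero flag. For $v\notin F$, the flag is $1$ if $v$ has an alarm and $0$ otherwise.

On a block $K$, order the vertices and define the flags by Lemma 12. Use $\Gamma=K\cup\{0\}$, where $0$ is a new symbol, and
$$\Gamma_v=\begin{cases}\{u\in K:u\le v\}&\text{if $v$ has an alarm},\\ \Gamma\setminus\{v\}&\text{otherwise.}\end{cases}$$
The intersection of these sets has exactly one element. It is the first vertex with an alarm, or $0$ if there is none.

Solving the parts in topological order shows that the model is uniquely solvable. The same induction shows that the flag of $v$ is nonzero exactly when some test with $t_i\in cl(\{v\})$ fails. Thus all flags on $S$ vanish if and only if all the $\xi_i$ are equal. Each variable has at most $2(|V|+3)$ values.

Let $x^0$ and $x^1$ be the solutions when all the bits equal $0$ and $1$ respectively. Both have positive probability, and $x^0_C=x^1_C$. If $X_A\perp X_B\mid X_C$, then $(x^0_A,x^1_B,x^0_C)$ also has positive probability. But in this configuration all flags on $S$ vanish and $\xi_0\ne\xi_\ell$, a contradiction. ∎

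**Proof of Proposition 7**

Define
$$Q(x_W)=\prod_{v\in D}P(x_v)\prod_{v\in W\setminus D}p_v(x_v\mid x_{pa(v)}).$$
Deleting the edges into $D$ makes the graph on $W$ acyclic, so $Q$ is a probability distribution. By (F1), it satisfies $X_A\perp X_B\mid X_C$.

The event $X_W=x_W$ requires $x_W$ to satisfy each equation of $W\setminus D$. Hence $P(x_W)\le\prod_{v\in W\setminus D}p_v(x_v\mid x_{pa(v)})$, and
$$\mathrm{KL}(P_W\|Q)\le\mathbb E\Big[-\sum_{v\in D}\log P(X_v)\Big]=\sum_{v\in D}H(X_v).$$
Marginalizing to $A\cup B\cup C$ cannot increase the divergence. By the independence in $Q$, the marginal divergence equals
$$I(X_A:X_B\mid X_C)+\mathrm{KL}(P_{AC}\|Q_{AC})+\mathbb E\,\mathrm{KL}(P_{B\mid C}\|Q_{B\mid C}),$$
which is at least $I(X_A:X_B\mid X_C)$. ∎

**Proof of Proposition 8**

Let $r=3k$. Take parentless vertices $w_0,\dots,w_r$ and a cycle $c\rightleftarrows c'$. For each $1\le i\le r$, add a cycle $y_i\rightleftarrows y_i'$ and edges from $w_{i-1}$, $w_i$ and $c$ into $y_i$. Put $a=w_0$ and $b=w_r$. The cycles form one block, so $cl(\{a,b,c\})=V$. The moral path $w_0,\dots,w_r$ avoids $c$, and $u$-separation fails.

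Consider a uniquely solvable model and a value $g$ of $X_c$. Let $N_0(g)$ count the solutions of $c\rightleftarrows c'$ with $X_c=g$. For $i\ge1$, let $N_i(g)$ count the solutions of $y_i\rightleftarrows y_i'$ when $X_c=g$. The count $N_i(g)$ depends only on the noise at $w_{i-1},w_i,y_i,y_i'$. Since $\sum_g\prod_{i=0}^rN_i(g)=1$,
$$X_c=g\iff N_i(g)=1\text{ for all }0\le i\le r.\tag{2}$$

Suppose $X_a$ and $X_b$ are dependent given $X_c=g$, for some $g$ of positive probability. Then no $N_i(g)$ with $i\ge1$ is identically $1$. Otherwise the remaining conditions in (2) would split into two groups that use disjoint sets of noise variables, one containing $\epsilon_a$ and the other $\epsilon_b$. Conditioning would then preserve independence.

Fix a noise value $e$ at which $X_c=g$. For each $i\in\{1,4,\dots,3k-2\}$, change $e$ at $w_{i-1},w_i,y_i,y_i'$ so that $N_i(g)\ne1$. Call the result $e^i$, and let $g_i\ne g$ be the value of $X_c$ there. This change can affect only $N_{i-1}$, $N_i$ and $N_{i+1}$, and these triples are disjoint for the chosen indices.

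Suppose $g_i=g_j$ with $i\ne j$. Every count $N_l(g_i)$ equals $1$ at both $e^i$ and $e^j$, and is unaffected by at least one of the two changes. It therefore equals $1$ at $e$. By (2) we get $g_i=g$, a contradiction. So $X_c$ takes at least $k+1$ values. ∎

**Proof of Proposition 9**

We treat $u$-separation. The proof for $d$-separation is identical, with ancestral sets in place of closed sets.

Each basis statement is a $u$-separation. This is immediate for the second kind. For the first, $K_1\cup\dots\cup K_j$ is closed, and in its moral graph all outside neighbors of $K_j$ lie in $pa(K_j)$.

Conversely, let a strictly positive $P$ satisfy the basis. By the statements of the first kind, $P$ factorizes over the contracted graph. For every closed $W$ it follows that
$$P(x_W)=\prod_{K\subseteq W}P(x_K\mid x_{pa(K)})=\prod_{K\subseteq W}\frac{P(x_{cl(K)})}{P(x_{cl(K)\setminus K})},\tag{3}$$
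where $K$ ranges over parts.

Fix distinct vertices $a,b$. Call a positive function *split* if it is the product of a function not depending on $x_a$ and a function not depending on $x_b$. Products and ratios of split functions are split.

We claim that $P(x_W)$ is split whenever $W$ is closed and $\mathcal M(W)$ has no edge between $a$ and $b$. We use induction on $|W|$, the empty set being trivial. Each numerator in (3) either omits one of $a,b$ or is split by a basis statement of the second kind. Each denominator is split by induction, since $cl(K)\setminus K$ is a closed proper subset of $W$. This proves the claim.

Thus nonadjacent vertices of $\mathcal M(W)$ are independent given the rest of $W$. Now apply (F2). ∎

## Appendix B: Strictly Positive Models

Call an equation *full* if, for every input and every output value, some noise value produces that output. To prove Theorem 6, we need cycles that guess and check using only full equations.

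**Lemma 13.** *On a simple directed cycle of length $L\ge2$, with any designated vertex, there are systems of full equations of the following two kinds.*

*(a) Guessing cycle. The value of the designated vertex determines a bit. For each noise value there is exactly one solution with bit $0$ and exactly one with bit $1$.*

*(b) Checking cycle. The designated vertex receives an external bit. For each noise value, one setting of that bit gives exactly one solution and the other gives none.*

*Proof.* Let $m=2L+2$ and $[m]=\{1,\dots,m\}$. A *board* is a set $J$ of positions with a target map $\tau:J\to[m]$.

* For (a) we use two boards, the two halves of $[m]$, with $\tau$ the inclusion.
* For (b) we use one board, $\{0,1\}\times[m]$, with $\tau$ the projection onto $[m]$.

Put $\kappa=|J|/m$, which is $1/2$ in (a) and $2$ in (b). A *hit* of a tuple $\mathbf y\in[m]^J$ is a position $i$ with $y_i=\tau(i)$.

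Let $h_0=1$. For $1\le j\le L-1$, let $h_j=j+1$ in (a) and $h_j=m+j+1$ in (b). Then $1\le h_j\le|J|-1$. For $0\le j\le L-2$ and $y,y'\in[m]$, define
$$\eta_j=\frac{h_j-\kappa}{h_{j+1}-\kappa},\qquad\pi^j_y(y')=\frac{1-\eta_j}{m}+\eta_j\mathbf 1[y'=y].$$
We have $0<\eta_j<1$, except that $\eta_0=-1/m$ in (b). In all cases, $\pi^j_y$ is a strictly positive rational distribution on $[m]$.

*State spaces.* Starting from $Y_0=[m]$, we construct $Y_1,\dots,Y_{L-1}$, where $Y_{j+1}$ is a set of surjections $[n_j]\to Y_j$. A tuple in $Y_0^J$ is *valid* if it has exactly one hit. A tuple $(\phi_i)\in Y_{j+1}^J$ is *valid* if $(\phi_i(\omega))_{i\in J}$ is valid for every $\omega\in[n_j]$. We maintain the following property.

> $(*)_j$ There are rational distributions $\mu^j_y$, $y\in[m]$, whose supports cover $Y_j$. For each board and each $\mathbf y\in[m]^J$ with exactly $h_j$ hits, the distributions $(\mu^j_{y_i})_{i\in J}$ have a rational coupling supported on valid tuples.

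Point masses give $(*)_0$. Assume $(*)_j$, and set $\nu_y=\sum_{y'}\pi^j_y(y')\mu^j_{y'}$. Each $\nu_y$ has full support on $Y_j$.

Let $\mathbf y$ have $h_{j+1}$ hits, and put $q_i=\pi^j_{y_i}(\tau(i))$. Then
$$\sum_{i\in J}q_i=(1-\eta_j)\kappa+\eta_jh_{j+1}=h_j.$$
The polytope $\{q\in[0,1]^J:\sum_iq_i=h_j\}$ has zero-one vertices. So $q$ is a rational mixture of zero-one vectors with exactly $h_j$ ones. Draw such a vector. At its ones, set $y_i'=\tau(i)$. At its zeros, draw $y'_i$ from $\pi^j_{y_i}$ conditioned on $y'_i\ne\tau(i)$. Then $y_i'\sim\pi^j_{y_i}$, and $\mathbf y'$ always has $h_j$ hits. Applying $(*)_j$ to $\mathbf y'$ gives a rational coupling of $(\nu_{y_i})_{i\in J}$ supported on valid tuples.

Let $n_j$ be a common denominator of all the $\nu_y$ and of these finitely many couplings. Let $Y_{j+1}$ consist of the maps $[n_j]\to Y_j$ whose empirical distribution is some $\nu_y$. These maps are surjective. Let $\mu^{j+1}_y$ be uniform on the maps with empirical distribution $\nu_y$.

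Write the coupling for $\mathbf y$ as a list of $n_j$ valid tuples, and permute the list uniformly at random. Reading off position $i$ along the list gives a map with law $\mu^{j+1}_{y_i}$. These maps form a valid tuple, which proves $(*)_{j+1}$.

Every $\phi\in Y_{L-1}$ occurs at every position $i$ in some valid tuple. Indeed, choose $y$ with $\mu^{L-1}_y(\phi)>0$. Since $1\le h_{L-1}\le|J|-1$, some tuple with $y_i=y$ has exactly $h_{L-1}$ hits. Its coupling from $(*)_{L-1}$ supplies the required valid tuple.

*Equations.* Label the cycle $v_0\to v_{L-1}\to\dots\to v_1\to v_0$, and give $v_j$ the state space $Y_j$. For $j\le L-2$, vertex $v_j$ evaluates the map held by $v_{j+1}$ at its own noise $\omega_j\in[n_j]$. This equation is full by surjectivity.

The noise of $v_{L-1}$ ranges over all choices of one valid tuple in $Y_{L-1}^J$ per board. Suppose $v_{L-1}$ reads $t\in[m]$ from $v_0$. In (a), it outputs the entry at position $t$. In (b), it outputs the entry at position $(b,t)$, where $b$ is the external bit. This equation is full because every value occurs at every position.

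Solutions correspond to positions $i$ whose entry, evaluated successively at $\omega_{L-2},\dots,\omega_0$, gives $\tau(i)$. By validity, each board has exactly one such position. For (a), designate $v_0$, whose bit is the half of $[m]$ containing its value. For (b), designate $v_{L-1}$. Rotating the labels places the designated vertex anywhere on the cycle. ∎

**Proof of Theorem 6**

Fix a triple $A,B,C$ that is not $u$-separated. Choose $S$, $w_i$ and $t_i$ as in the completeness proof of Theorem 5.

We build a model in stages. Each stage appends coordinates to some variables, and each new coordinate has its own equation and fresh noise. An equation at $v$ may read coordinates of the parents of $v$ from the current or earlier stages. It may also read coordinates of $v$ from earlier stages. This creates no self-loop, since $f_v$ can recompute them from its arguments.

In every stage, the new equations will be full. They will also have exactly one solution for each value of the earlier coordinates and the new noise. The whole model is then uniquely solvable. As in (1), the conditional law of each stage is a product of positive factors, so the joint distribution is strictly positive.

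The first stage places a fair bit $\xi_i$ at each $w_i$. Every later noise variable has a default value of probability $1-\delta$, with the remaining probability spread over its other values. Later stages are of two types.

*Forward stage.* A vertex computes a bit from earlier coordinates that it can read, and adds a noise bit with default $0$. Such stages let $t_i$ compute $z_i=\xi_{i-1}\oplus\xi_i$, and let any bit be copied along an edge.

*Backward stage.* Suppose a cyclic vertex $v$ holds a bit $z$, and $u\ne v$ is a cyclic ancestor of $v$. Place a guessing cycle through $u$ and a checking cycle through $v$, with $u$ and $v$ designated. Relay the guessed bit along a directed path from $u$ to $v$, with each interior vertex adding a noise bit of default $0$. A vertex with several roles uses a separate coordinate for each. The external bit at $v$ is the sum modulo $2$ of the relayed bit, $z$, and the bit that the checking cycle accepts under default noise.

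The two solutions of the guessing cycle give opposite external bits, and exactly one of these is accepted. The stage therefore has exactly one solution. Under default noise the guessed bit equals $z$, and a forward stage stores it as a coordinate of $u$.

We claim that these stages can carry a bit from any vertex of $cl(S)$ to $S$. The set of vertices from which this is possible contains $S$ and is ancestral. A bit can also cross any edge $u\to v$ of a block in reverse. It moves forward from $v$ to a cyclic descendant, backward to a cyclic ancestor of $u$, and forward to $u$, omitting any trivial step. The set is therefore closed, which proves the claim. Carry each $z_i$ to a vertex of $S$ in this way.

As $\delta\to0$, the distribution converges to the one with default noise. In that limit, every coordinate from the later stages is a function of $(z_1,\dots,z_\ell)$, and each $z_i$ is a coordinate of $X_S$. Let $x^0$ and $x^1$ be the outcomes when all the $\xi_i$ equal $0$ and $1$ respectively. Both have positive probability, and they agree on $C$. But $(x_A^0,x_B^1,x_C^0)$ is impossible, since it has all $z_i=0$ and $\xi_0\ne\xi_\ell$. Hence $I(X_A:X_B\mid X_C)>0$ in the limit. By continuity, the same holds for some $\delta>0$.

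Finally, take one such model for each triple that is not $u$-separated. Run these models independently, with each vertex holding the tuple of its values. The product is uniquely solvable and strictly positive. Conditional mutual information adds over the factors, so every such triple is dependent. Every $u$-separated triple is independent by Theorem 5. ∎
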